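\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Exp}{\operatorname{Exp}}

\title{Sharp Global Universal Approximation Theorems\\ for Geometric Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many geometric deep learning models predict by passing $D$ real numbers through a continuous readout map into an output space $\Y$. We determine when such models are globally universal, for every connected Euclidean neighbourhood retract $\Y$. This covers manifolds and closed semialgebraic constraint sets. If $\Y$ is aspherical, one readout serves all input dimensions. Otherwise, the least readout dimension that is universal on $[0,1]^p$ is exactly $p$, even if the readout may be chosen after the target. For compact $\Y$, smaller dimensions incur an error that does not decrease with $p$. We also characterize the readouts that are universal in all input dimensions. We then show how to make exponential-map models global. On a closed Riemannian manifold with finite fundamental group, $\Theta(p)$ exponential layers are necessary and sufficient. On spheres and real projective spaces of dimension $m\ge2$, the exact number is $\lceil p/(m-1)\rceil$. For three-dimensional rotations it is $\lceil p/2\rceil$.
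\end{abstract}

\section{Introduction}

Directions, rotations, shapes and feasible configurations do not form vector spaces. A standard way to predict them is to compose a neural network with a \emph{readout map}:
\begin{equation}\label{eq:model}
\X\xrightarrow{\ g\ }\R^D\xrightarrow{\ \rho\ }\Y .
\end{equation}
Examples are the softmax, Euler angles, matrix exponentials and the Riemannian exponential map. If $\rho$ is continuous on all of $\R^D$, then every choice of weights gives a continuous model with values in $\Y$. The basic question is whether such a model can also be a universal approximator.

Kratsios and Bilokopytov \cite{KB} gave sufficient conditions, based on sections and covering maps. Kratsios and Papon \cite{KP} proved that the readout $\Exp_y$ is universal on small balls, with a radius that depends on the target. They also proved that global approximation requires the target to be null-homotopic. For rotations, obstructions of a topological kind were studied in \cite{Zhou,XL}. Universality can be recovered by giving up part of the problem. One may use randomized outputs \cite{KZLD}, a projection defined only near $\Y$, or the $L^2$ distance in place of the uniform one; see \cite{E} for the last two.

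These results do not settle the classical setting, in which $\X=[0,1]^p$. There every target is null-homotopic, so the obstruction of \cite{KP} is void. It remains to decide which output spaces admit a universal readout, how large it must be, and whether it can be built from exponential maps.

\subsection*{Contributions}

We answer the first two questions for all connected Euclidean neighbourhood retracts. A readout of fixed dimension can be universal on all cubes if and only if $\Y$ is \emph{aspherical}, meaning that its universal cover is contractible. In every other case the least dimension is exactly $p$ (Theorem~\ref{thm:dichotomy}). For example, a sphere-valued function of a million variables can require a million latent coordinates. We also characterize the universal readouts themselves (Theorem~\ref{thm:readouts}).

For the third question we stack exponential layers, as in Riemannian residual networks \cite{RRN}. On closed manifolds with finite fundamental group, linearly many layers are necessary and sufficient. With that many layers, the necessary condition of \cite{KP} becomes sufficient (Theorem~\ref{thm:layers}). For spheres and their quotients we find the exact number (Theorem~\ref{thm:sphere}). Table~\ref{tab} summarizes the results.

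\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Complete output manifold, of dimension $m$ & Readout dimension & Exponential layers\\
\midrule
Non-positively curved (known case) & at most $m$ & $1$\\
Not aspherical & $p$ & at least $p/m$\\
Closed, with finite fundamental group & $p$ & $\Theta(p)$\\
$S^m$ or $\R P^m$, with $m\ge2$ & $p$ & $\lceil p/(m-1)\rceil$\\
$SO(3)$ & $p$ & $\lceil p/2\rceil$\\
\bottomrule
\end{tabular}
\caption{The least resources for universal approximation on $[0,1]^p$. The two columns are separate minimization problems.}
\label{tab}
\end{table}

\subsection*{Our Approach}

A map from a cube to $\Y$ determines families of loops in $\Y$. A readout that approximates it must carry the homology of those families. By a theorem of Serre \cite{Serre}, this homology occurs in arbitrarily high degrees unless $\Y$ is aspherical. Phillips \cite{Phillips} used a topological argument of this kind to prove that matrix-valued functions can need arbitrarily many exponentials.

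On its own, this argument does not identify the threshold. Our main step is a self-improvement principle: if $D$ latent coordinates suffice for $D+1$ inputs, then they suffice for any number of inputs. The exact layer count needs a further idea, because a layer may follow a geodesic of unbounded length. We show that on $S^m$ each layer raises the available homological degree by at most $m-1$, however long it is.

\subsection*{Organization of Paper}

Section~\ref{s:bg} collects background. Section~\ref{s:readouts} treats general readouts, and Section~\ref{s:layers} treats exponential layers. Each of these two sections ends with applications. The proofs are in Appendix~\ref{s:proofs}.

\subsection*{Notation and Standing Assumptions}

All maps are continuous. We write $I^p=[0,1]^p$, with $p\ge1$, and $\|f-h\|$ for the uniform distance. Riemannian manifolds are complete, connected and of positive dimension.

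\begin{assumption}[Output Space]\label{ass}
$\Y$ is a connected closed subset of some $\R^n$, and there is a retraction $r:U\to\Y$ from an open neighbourhood $U$ of $\Y$.
\end{assumption}

Connected manifolds, with or without boundary, and connected closed semialgebraic sets admit such embeddings. Density in $C(\X,\Y)$ for compact $\X$ does not depend on the compatible metric chosen on $\Y$.

\begin{assumption}[Activation Function]
The activation function is non-affine, and it is continuously differentiable with non-zero derivative at some point.
\end{assumption}

By \cite{KL}, networks of width $p+D+2$ are then dense in $C(\X,\R^D)$ for every compact $\X\subset\R^p$. In density statements about \eqref{eq:model} we may therefore let $g$ range over all continuous maps, and we do so throughout.

\section{Background}\label{s:bg}

\subsection{Loop Spaces}

We use \cite{Hatcher} for standard algebraic topology. Let $\pi:\widetilde\Y\to\Y$ be the universal cover, and fix $y_*\in\Y$. The space $P$ of paths starting at $y_*$ is contractible. The endpoint map $e:P\to\Y$ is a fibration, and its fibres are homotopy equivalent to the loop space $\Omega\Y$.

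Suppose that $B\subset\Y$ is open and its inclusion is null-homotopic. Then $e^{-1}(B)$ is fibre homotopy equivalent to $B\times\Omega\Y$. In particular,
\begin{equation}\label{eq:fibre}
H_*(e^{-1}(z))\longrightarrow H_*(e^{-1}(B))\quad\text{is injective for every }z\in B.
\end{equation}
We need two classical theorems.
\begin{itemize}
\item \textbf{Serre} \cite[Ch.~IV]{Serre}. Let $W$ be simply connected, and suppose that its reduced homology over a field is non-zero but vanishes in all large degrees. Then $H_q(\Omega W)\ne0$ over that field for infinitely many $q$.
\item \textbf{Bott--Samelson} \cite{BS}. For $m\ge2$, the Pontryagin ring $H_*(\Omega S^m;\mathbb Q)$ is a polynomial ring on the class of the canonical map $S^{m-1}\to\Omega S^m$. Hence the $k$-fold product $(S^{m-1})^k\to\Omega S^m$ is non-zero on $H_{k(m-1)}$.
\end{itemize}

\subsection{Broken Geodesics}

Let $\Y$ be a Riemannian $m$-manifold and $y_0\in\Y$. Let $E_k$ be the space of sequences $(v_1,\dots,v_k)$ with
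\[
v_i\in T_{y_{i-1}}\Y,\qquad y_i=\Exp_{y_{i-1}}(v_i).
\]
Parallel transport of a frame at $y_0$ identifies $E_k$ with $\R^{mk}$. The endpoint $y_k$ defines a smooth readout $\rho_k:\R^{mk}\to\Y$.

Suppose that $\Y$ is closed, with injectivity radius $\iota$. A \emph{chain} is a finite sequence of points whose consecutive distances, called \emph{steps}, are less than $\iota$. Its length $L$ is the sum of its steps. Joining the points by minimal geodesics turns a chain with $k$ steps starting at $y_0$ into an element of $E_k$, and does so continuously.

A continuous family of chains with $L<k\iota$ can be \emph{resampled}: take the points at arc lengths $jL/k$, for $j=0,\dots,k$. This gives a continuous family of chains with $k$ steps and the same ends.

\section{Main Results on Readout Maps}\label{s:readouts}

\subsection{A Dichotomy for Output Spaces}

\begin{definition}[Universal Readout]
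A map $\rho:\R^D\to\Y$ is \emph{universal on $\X$} if the maps $\rho\circ g$ are dense in $C(\X,\Y)$. The \emph{readout dimension} $D_\Y(p)$ is the least $D$ for which some $\rho$ is universal on $I^p$.
\end{definition}

\begin{theorem}[Readout Dichotomy]\label{thm:dichotomy}
Let $\Y$ satisfy Assumption~\ref{ass} and have covering dimension $m$.
\begin{enumerate}
\item[(i)] \textbf{Aspherical Case.} If $\Y$ is aspherical, one readout of dimension $2m+1$ is universal on every cube. Dimension $m$ suffices if $\widetilde\Y\cong\R^m$.
\item[(ii)] \textbf{Non-Aspherical Case.} If $\Y$ is not aspherical, then $D_\Y(p)=p$ for every $p$. Moreover, there are $f\in C(I^p,\Y)$ and $\epsilon>0$ such that
\[
\|f-\rho\circ g\|>\epsilon
\]
for all $D<p$, all $g\in C(I^p,\R^D)$ and all $\rho\in C(\R^D,\Y)$. If $\Y$ is compact, $\epsilon$ can be chosen independently of $p$.
\end{enumerate}
\end{theorem}

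Part (i) is a short extension of the covering-space criterion of \cite{KB}. The substance of the theorem is the lower bound in (ii). The same method describes the universal readouts.

\begin{theorem}[Characterization of Universal Readouts]\label{thm:readouts}
For $\rho\in C(\R^D,\Y)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\rho$ is universal on $I^{D+1}$.
\item[(ii)] Every null-homotopic map from a compact metric space to $\Y$ is a uniform limit of maps $\rho\circ g$. In particular, $\rho$ is universal on every cube.
\item[(iii)] $\Y$ is aspherical and, for every compact $K\subset\widetilde\Y$, the map $\pi|_K$ is a uniform limit of maps $\rho\circ s$ with $s\in C(K,\R^D)$.
\end{enumerate}
\end{theorem}

\subsubsection{Discussion: What the Lower Bound Excludes}

Theorem~\ref{thm:dichotomy}(ii) places no restriction on the size or architecture of either factor, and the readout may be trained on the target. What it requires is that $\rho$ be continuous on the whole latent space. The normalization $z\mapsto z/|z|$ is universal for sphere-valued maps, but it is singular at the origin. The theorem shows that every universal readout into $S^m$, $m\ge2$, with fewer than $p$ coordinates must be undefined or discontinuous somewhere.

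The readout attaining $D=p$ is not a practical one, and it serves only to prove sharpness. Section~\ref{s:layers} gives natural readouts of dimension $O(p)$.

\subsection{Applications}

\subsubsection{Hard Constraints and Recurrent Models}

For a constraint set $\Y$, a readout is a continuous layer that makes every latent vector feasible. By Theorem~\ref{thm:dichotomy}, such a layer can preserve universality on all cubes exactly when $\Y$ is aspherical. This holds for connected graphs and for connected polygonal regions of the plane, with any number of holes. It fails for a solid ball in $\R^3$ with a spherical cavity.

A recurrent model that reads $T$ inputs from $I^d$ into a state in $\R^D$, and then applies a continuous readout, has the form \eqref{eq:model}. If $\Y$ is not aspherical, universality forces $D\ge Td$. The state cannot compress the input history at all.

\subsubsection{Composing Rotations}

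The hard targets can be elementary. Let $R(v)\in SO(3)$ be the rotation by the angle $|v|$ about the axis $v$.

\begin{corollary}[A Maximal Error for Rotation Regression]\label{cor:rot}
Let $f(v_1,\dots,v_T)=R(v_1)\cdots R(v_T)$, defined for $|v_i|\le2\pi$. Every model \eqref{eq:model} with $D\le2T$ differs from $f$ by a rotation of $180^\circ$ at some input.
\end{corollary}

Thus Euler-angle and axis-angle models already fail to compose two rotations.

\section{Main Results on Building Universal Models from Exponential Layers}\label{s:layers}

\begin{definition}[Geodesic Networks]
A \emph{geodesic network with $k$ exponential layers} is a map $\rho_k\circ g$, where the base point $y_0$ is arbitrary and $g$ is a network with values in $\R^{mk}$. Let $k_\Y(p)$ be the least $k$ for which these maps are dense in $C(I^p,\Y)$, or $\infty$ if there is none.
\end{definition}

For $k=1$ these are the geometric deep networks of \cite{KP} with Euclidean inputs. A residual model that applies $k$ updates $y\mapsto\Exp_y(v_i(x,y))$ to a constant initial state also has the form $\rho_k\circ g$, with $g$ continuous. No bound is imposed on the tangent vectors.

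\subsection{General Manifolds}

\begin{theorem}[Global Universal Approximation]\label{thm:layers}
Let $\Y$ be a Riemannian $m$-manifold.
\begin{enumerate}
\item[(i)] \textbf{Necessity.} If $\Y$ is not aspherical, then $k_\Y(p)\ge p/m$.
\item[(ii)] \textbf{Sufficiency.} If $\Y$ is closed and $\pi_1(\Y)$ is finite, there is a constant $C_\Y$ with the following property. Let $\X$ be a compact polyhedron of dimension at most $p$, and let $k\ge C_\Y\,p$. Then the closure of the geodesic networks with $k$ exponential layers is exactly the set of null-homotopic maps $\X\to\Y$.
\end{enumerate}
Under the hypotheses of (ii), both parts apply and $k_\Y(p)=\Theta(p)$.
\end{theorem}

Part (ii) rests on the existence of homotopies whose tracks have bounded length. This phenomenon is due to Calder and Siegel \cite{CS}, and linear bounds of this kind appear in \cite{Gromov,NR}. We include a short proof based on Gromov's idea of collapsing the $1$-skeleton.

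\subsection{The Exact Number of Layers for Spheres}

\begin{theorem}[Sharp Layer Count]\label{thm:sphere}
For the round sphere $S^m$ with $m\ge2$, and every $p$,
\[
k_{S^m}(p)=\left\lceil\frac{p}{m-1}\right\rceil .
\]
This many layers suffice with any prescribed base point. If $k(m-1)<p$ and $\eta>0$, there is a target $f\in C(I^p,S^m)$ on which every geodesic network with $k$ exponential layers has geodesic error at least $\pi/2-\eta$.
\end{theorem}

Widths of homotopies into spheres were studied by Siegel and Williams \cite{SW}. A lower bound on width does not bound the number of layers, since one layer may be arbitrarily long.

\begin{remark}
One layer is universal for $S^m$ exactly when $p<m$. The restriction involving the modulus of continuity in the controlled approximation theorem of \cite{KP} therefore cannot be dropped. It must also be imposed in their corollary on spherical data, whose statement omits it.
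\end{remark}

\subsection{Applications}

\begin{corollary}[Quotients and Products]\label{cor:quot}
We have $k_\Y(p)=k_{\widetilde\Y}(p)$ and $k_{\Y_1\times\Y_2}(p)=\max\{k_{\Y_1}(p),k_{\Y_2}(p)\}$. In particular, with the standard and product metrics:
\begin{enumerate}
\item[(i)] $\R P^m$ and the projective shape spaces $(\R P^m)^N$, with $m\ge2$, need exactly $\lceil p/(m-1)\rceil$ layers.
\item[(ii)] $SO(3)$ and the pose spaces $SO(3)^N\times\R^d$ need exactly $\lceil p/2\rceil$ layers.
\end{enumerate}
\end{corollary}

Since $SU(2)=S^3$, Theorem~\ref{thm:sphere} also says that products of $k$ exponentials of $\mathfrak{su}(2)$-valued maps are dense in $C(I^p,SU(2))$ if and only if $2k\ge p$. This is an exact count in the simplest case of the problem of \cite{Phillips}.

\section*{Conclusion}

Asphericity decides whether a continuous readout of fixed dimension can be globally universal on cubes. When it fails, the latent dimension must be at least the input dimension. On closed manifolds with finite fundamental group, stacked exponential layers achieve universality at a cost of this order.

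\subsection*{Future Work}

Two questions remain open. The first is the sharp constant in Theorem~\ref{thm:layers}, for instance on $SO(n)$ or on Grassmannians. The second is whether $k_\Y(p)$ is finite for every closed manifold with infinite fundamental group.

\appendix

\section{Proofs}\label{s:proofs}

\subsection{Technical Lemmas}

The first lemma shows that an approximating readout must carry loop-space homology.

\begin{lemma}[Homology Carried by a Readout]\label{lem:carry}
Let $\X$ be a compact convex subset of a Euclidean space. Let $\tilde f:\X\to P$ and $f=e\circ\tilde f$. Let $B\subset\Y$ be open, let $A\subset f^{-1}(B)$, and suppose that $\tilde f$ induces a non-zero map $H_q(A)\to H_q(e^{-1}(B))$.

Let $g:\X\to\R^D$ and $\rho:\R^D\to\Y$. If $f$ is homotopic to $\rho\circ g$ through maps that send $A$ into $B$, then $H_q(\rho^{-1}(B))\ne0$.
\end{lemma}

\begin{proof}
Lift the homotopy to $P$, starting from $\tilde f$. It ends at a lift $h$ of $\rho\circ g$. Since $\R^D$ is contractible, $\rho$ has a lift $\tilde\rho:\R^D\to P$.

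Prefix all paths $\tilde\rho(w)$ by one fixed loop, chosen so that at one point of $\X$ the values of $h$ and $\tilde\rho\circ g$ lie in the same path component of their fibre. Since $\X$ is contractible, $h$ and $\tilde\rho\circ g$ are then homotopic through lifts of $\rho\circ g$.

Both homotopies keep $A$ in $e^{-1}(B)$. So the given non-zero map factors as
\[
H_q(A)\xrightarrow{\,g_*\,}H_q(\rho^{-1}(B))\xrightarrow{\,\tilde\rho_*\,}H_q(e^{-1}(B)).\qedhere
\]
\end{proof}

The second lemma halves an error by finitely many moves, each controlled by one real number.

\begin{lemma}[Steering by One-Parameter Moves]\label{lem:steer}
Let $C\subset\Y$ be compact and $\eta>0$. There are numbers $0<2\epsilon\le\delta<\eta$ and maps
\[
\Phi_i:\Y\times[0,1]\to\Y,\qquad \tau_i:C\to[0,1]\qquad(1\le i\le N)
\]
with the following property. If $z\in C$ and $y_0,\dots,y_N\in\Y$ satisfy
\[
|y_0-z|\le\delta,\qquad |y_i-\Phi_i(y_{i-1},\tau_i(z))|\le\epsilon\quad(1\le i\le N),
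\]
then $|y_N-z|\le\delta/2$.
\end{lemma}

\begin{proof}
\textbf{Step 1 - The moves.} Choose $a>0$ such that the closed $2a$-neighbourhood of $C$ lies in $U$. For $s\le2a$ put
\[
\omega(s)=\max\bigl\{s,\ \sup\{|r(u)-z|:z\in C,\ |u-z|\le s\}\bigr\}.
\]
This function is non-decreasing and tends to $0$ with $s$. Write $\omega^j$ for its iterates and put $M=2^n$. Choose $0<\delta<\eta$ with $\omega^M(\delta)\le a/2$, and then $0<\mu\le\delta$ with $\omega^M(\mu)\le\delta/4$.

Consider the open cubes of side $2h$ centred at the points of $h\mathbb Z^n$, where $2h\sqrt n=\mu$. Each point lies in at most $M$ of them. Let $Q_1,\dots,Q_N$ be those that meet $C$, and pick $z_i\in Q_i\cap C$. Let $\tau_i$ vanish outside $Q_i$ and equal $1$ on the concentric closed cube of side $h$. For every $z\in C$, some $\tau_i(z)$ then equals $1$.

Let $\chi:[0,\infty)\to[0,1]$ equal $1$ on $[0,a]$ and $0$ on $[2a,\infty)$. Define
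\[
\Phi_i(y,t)=r\bigl(y+t\,\chi(|z_i-y|)(z_i-y)\bigr).
\]
The argument of $r$ either equals $y$ or lies within $2a$ of $z_i$, so $\Phi_i$ is well defined.

\textbf{Step 2 - Exact moves.} Suppose first that $y_i=\Phi_i(y_{i-1},\tau_i(z))$ for all $i$. A move with $\tau_i(z)=0$ does nothing. There are at most $M$ other moves, and for each of them $|z_i-z|\le\mu$.

Consider such a move, and suppose that $|y_{i-1}-z|\le s$ with $\mu\le s\le a/2$. The argument of $r$ is a convex combination of $y_{i-1}$ and $z_i$, so $|y_i-z|\le\omega(s)$. Also $|z_i-y_{i-1}|\le a$, so the cutoff equals $1$.

By induction, all $y_i$ stay within $\omega^M(\delta)\le a/2$ of $z$. A move with $\tau_i(z)=1$ therefore lands exactly at $z_i$, which is within $\mu$ of $z$. The remaining moves give $|y_N-z|\le\omega^M(\mu)\le\delta/4$.

\textbf{Step 3 - Inexact moves.} Suppose that no $\epsilon>0$ works, and take counterexamples with $\epsilon\to0$. Along a subsequence, $z$ and $y_0$ converge. By continuity the $y_i$ converge in turn to a sequence of exact moves with $|y_N-z|\ge\delta/2$. This contradicts Step 2.
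\end{proof}

\subsection{The Self-Improvement Principle}

For a family $\mathcal R\subset C(\R^D,\Y)$, put $\mathcal R(\X)=\{\rho\circ g:\rho\in\mathcal R,\ g\in C(\X,\R^D)\}$.

\begin{proposition}[From $D+1$ Inputs to All Inputs]\label{prop:boot}
Let $C,\eta,\epsilon$ be as in Lemma~\ref{lem:steer}. Suppose that every map $I^{D+1}\to\Y$ is within $\epsilon$ of an element of $\mathcal R(I^{D+1})$. Let $\X$ be a compact metric space, and let $f:\X\to C$ be null-homotopic in $C$. Then $f$ is within $\eta$ of an element of $\mathcal R(\X)$.
\end{proposition}

\begin{proof}
Sample the homotopy to obtain maps $f_0,\dots,f_T=f$ from $\X$ to $C$, with $f_0$ constant and $\|f_{t+1}-f_t\|\le\delta/2$. We show by induction that each $f_t$ is within $\delta/2$ of an element of $\mathcal R(\X)$. For $t=0$ this follows from the hypothesis applied to a constant map, since $\epsilon\le\delta/2$.

Let $u_0\in\mathcal R(\X)$ be within $\delta/2$ of $f_t$, and hence within $\delta$ of $f_{t+1}$. We construct $u_1,\dots,u_N\in\mathcal R(\X)$.

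Given $u_{i-1}=\rho\circ g$, choose a closed cube $Q\subset\R^D$ containing $g(\X)$. The map
\[
Q\times[0,1]\to\Y,\qquad (w,s)\mapsto\Phi_i(\rho(w),s)
\]
has $D+1$ variables. By hypothesis it is within $\epsilon$ of some $\rho'\circ g'$, with $\rho'\in\mathcal R$ and $g':Q\times[0,1]\to\R^D$. Put
\[
u_i(x)=\rho'\Bigl(g'\bigl(g(x),\tau_i(f_{t+1}(x))\bigr)\Bigr).
\]
Then $u_i\in\mathcal R(\X)$. For each $x$, Lemma~\ref{lem:steer} applies to $z=f_{t+1}(x)$ and $y_i=u_i(x)$. It gives $\|u_N-f_{t+1}\|\le\delta/2$.
\end{proof}

\subsection{Proofs of the Results on Readout Maps}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
\textbf{Step 1 - The aspherical case.} The space $\widetilde\Y$ is separable, metrizable, locally compact and $m$-dimensional. It therefore embeds as a closed subset of $\R^{2m+1}$. It is a contractible absolute neighbourhood retract, so there is a retraction $\R^{2m+1}\to\widetilde\Y$. Let $\rho$ be this retraction followed by $\pi$. Every map from a cube to $\Y$ lifts to $\widetilde\Y$, and so equals $\rho\circ g$ for some $g$. If $\widetilde\Y\cong\R^m$, take $\rho=\pi$.

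\textbf{Step 2 - Dimension $p$ always suffices.} Let $(f_j)_{j\ge0}$ be dense in $C(I^p,\Y)$. Place a translate of $f_j$ on the cube $[2j,2j+1]\times I^{p-1}$. Any two maps $I^{p-1}\to\Y$ are homotopic, so the gaps can be filled to give a map on $[0,\infty)\times I^{p-1}$. Precompose it with the nearest-point projection of $\R^p$ onto this convex set. The result is a readout that is universal on $I^p$.

\textbf{Step 3 - Homology in high degree.} From now on $\Y$ is not aspherical. By the Hurewicz and Whitehead theorems, $\widetilde\Y$ has non-zero reduced integral homology. It therefore has non-zero reduced homology over some prime field, which we take as coefficients.

The space $\widetilde\Y$ is a retract of the covering of $U$ obtained by pulling back $\pi$ along $r$. That covering is an $n$-manifold, so the homology of $\widetilde\Y$ vanishes above degree $n$. Now $\Omega\widetilde\Y$ is a component of $\Omega\Y$. Serre's theorem thus gives $q\ge p$ with $H_q(\Omega\Y)\ne0$.

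Choose a finite polyhedron $A$ and a map $A\to\Omega\Y$ that is non-zero on $H_q$. Embed $A$ as a subpolyhedron of a cube $\X$. Since $P$ is contractible, the map extends to $\tilde h:\X\to P$. Put $h=e\circ\tilde h$, so that $h(A)=\{y_*\}$.

\textbf{Step 4 - The lower bound.} Let $C=\Y$ if $\Y$ is compact, and let $C=h(\X)$ otherwise. In both cases $h$ is null-homotopic in $C$. Let $B$ be the intersection of $\Y$ with an open ball that is centred at $y_*$ and contained in $U$. Its inclusion into $\Y$ is null-homotopic, by way of $r$.

Choose $\eta>0$ such that the closed $\eta$-neighbourhood of $C$ lies in $U$ and $r$ sends the closed $\eta$-ball about $y_*$ into $B$. Let $\epsilon$ be given by Lemma~\ref{lem:steer}. If $\Y$ is compact, then $C$, $\eta$ and $\epsilon$ do not depend on $p$.

Let $\mathcal R=C(\R^{p-1},\Y)$, and suppose that every map $I^p\to\Y$ is within $\epsilon$ of an element of $\mathcal R(I^p)$. By Proposition~\ref{prop:boot}, some $\rho\circ g\in\mathcal R(\X)$ is within $\eta$ of $h$. The homotopy $r((1-t)h+t\,\rho\circ g)$ keeps $A$ in $B$.

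By \eqref{eq:fibre} and Lemma~\ref{lem:carry}, $H_q(\rho^{-1}(B))\ne0$. This is impossible for an open subset of $\R^{p-1}$, since $q\ge p$. So the required target exists for $D=p-1$. It also serves all smaller $D$, because a map that factors through $\R^D$ then factors through $\R^{p-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:readouts}]
Assume (i). Apply Proposition~\ref{prop:boot} with $\mathcal R=\{\rho\}$, with $C$ the image of a null-homotopy, and with $\eta$ arbitrary. This gives (ii), and (ii) plainly implies (i).

If (ii) holds, then $\Y$ is aspherical by Theorem~\ref{thm:dichotomy}. Each $\pi|_K$ is therefore null-homotopic, which gives (iii). Conversely, a null-homotopic map from a compact space lifts to $\widetilde\Y$. Applying (iii) to the image of the lift gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rot}]
Take $y_*$ to be the identity, and let $\tilde f(v)$ be the path $t\mapsto R(tv_1)\cdots R(tv_T)$. On $A=\{|v_1|=\dots=|v_T|=2\pi\}\cong(S^2)^T$ these paths are loops.

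For $T=1$ they lift to the meridians from $1$ to $-1$ in $S^3$. They therefore represent a generator of $H_2$ of a component of $\Omega SO(3)$. Pointwise multiplication of loops induces the Pontryagin product, and each component of $\Omega SO(3)$ is equivalent to $\Omega S^3$. By the Bott--Samelson theorem, $A\to\Omega SO(3)$ is non-zero on $H_{2T}$.

Let $B$ be the set of rotations of angle less than $\pi$, which is an open ball. If the error were everywhere less than $\pi$, minimal geodesics would give a homotopy from $f$ to $\rho\circ g$ that keeps $A$ in $B$. By \eqref{eq:fibre} and Lemma~\ref{lem:carry}, $H_{2T}(\rho^{-1}(B))\ne0$. An open subset of $\R^D$ has no reduced homology in degrees $D$ and above, so $D>2T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:layers}}

Part (i) follows from Theorem~\ref{thm:dichotomy}(ii), since every $\rho_k$ is a readout of dimension $mk$. Under the hypotheses of (ii), $\widetilde\Y$ is a closed manifold, so $\Y$ is not aspherical.

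We turn to (ii). Every $\rho_k\circ g$ is null-homotopic, and so is every uniform limit of such maps. Conversely, we show that every null-homotopic $f$ equals $\rho_k\circ g$ for a continuous $g$. Lifting to $\widetilde\Y$, we may assume that $\Y$ is simply connected.

\textbf{Step 1 - Collapsing the $1$-skeleton.} Triangulate $\Y$. By the homotopy extension property, there is a map $\phi:\Y\to\Y$ that is homotopic to the identity and sends the $1$-skeleton to a point $y_0$. We use $y_0$ as the base point.

By uniform continuity there is an integer $M$, depending only on $\Y$, such that each of the following paths becomes a chain when it is sampled in $M$ equal time steps: a linear segment in a simplex, the image of such a segment under $\phi$, and a track of the homotopy from $\phi$ to the identity.

\textbf{Step 2 - A discrete homotopy that rarely leaves the vertices.} Let $H$ be a homotopy from a constant map to $f$, and put $t_i=i/T$. Take $T$ large and triangulate $\X$ finely. For each vertex $v$ of $\X$ and each $i$, we can then choose a vertex $w_i(v)$ of $\Y$ whose open star contains $H(x,t)$ whenever $x$ lies in the star of $v$ and $|t-t_i|\le1/T$. We take $w_0$ to be constant.

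Order the vertices of $\X$. For $x\in\X$, divide $[0,1]$ into consecutive intervals $I_v(x)$ whose lengths are the barycentric coordinates of $x$. At most $p+1$ of these intervals are non-degenerate. For $0\le i\le T$, put
\[
J_i=\Bigl[\frac{i}{T+1},\frac{i+1}{T+1}\Bigr],\qquad
f_i(x)=(T+1)\sum_v|I_v(x)\cap J_i|\;w_i(v).
\]
The vertices that occur in $f_{i-1}(x)$ and $f_i(x)$ all belong to the smallest simplex containing $H(x,t_i)$. Hence the $f_i$ are well-defined continuous maps into $\Y$, and consecutive ones take values in a common simplex. The same holds for $f_T$ and $f$.

The point $f_i(x)$ is a vertex unless the interior of $J_i$ contains a division point. This happens for at most $p$ values of $i$. So at most $2p$ of the segments $[f_{i-1}(x),f_i(x)]$ leave the $1$-skeleton.

\textbf{Step 3 - Resampling.} Start at $\phi(f_0(x))=y_0$ and follow the images under $\phi$ of these segments. Then follow the track from $\phi(f_T(x))$ to $f_T(x)$, and finally the segment from $f_T(x)$ to $f(x)$.

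Sampling gives a continuous family of chains from $y_0$ to $f(x)$. Each chain has at most $(2p+2)M$ non-zero steps, so its length is less than $(2p+2)M\iota$. Resampling proves (ii) with $C_\Y=4M$.\qed

\subsection{Proof of Theorem~\ref{thm:sphere}}

Fix $y_0\in S^m$, and write $F_k(z)=\rho_k^{-1}(z)\subset E_k$. Homology has rational coefficients, and $B(z,\theta)$ denotes an open geodesic ball.

\subsubsection{Projective Symmetry}

Let $G$ be the group of invertible linear maps of $\R^{m+1}$ that fix $y_0$. It acts on $S^m$ by $y\mapsto Ay/|Ay|$. This action commutes with the antipodal map and sends great circles to great circles. It therefore sends a geodesic segment of any length to a reparametrized geodesic segment. So $G$ acts continuously on $E_k$, and $\rho_k$ is equivariant.

For $z\ne\pm y_0$, let $z_\perp$ be the component of $z$ orthogonal to $y_0$. The open hemisphere
\[
B_z=\{z'\in S^m:\langle z_\perp,z'\rangle>0\}
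\]
contains the open ball about $z$ of radius $d(z,\{\pm y_0\})$. For $z'\in B_z$ put
\[
A_{z,z'}=\mathrm{Id}+\frac{(z'-z)\,z_\perp^{\top}}{|z_\perp|^2}.
\]
This matrix fixes $y_0$, sends $z$ to $z'$, and has determinant $\langle z_\perp,z'\rangle/|z_\perp|^2>0$. Hence $(z',w)\mapsto A_{z,z'}w$ is a homeomorphism over $B_z$:
\begin{equation}\label{eq:triv}
B_z\times F_k(z)\cong\rho_k^{-1}(B_z).
\end{equation}

\subsubsection{The Lower Bound}

\begin{lemma}[Homology of Broken Geodesics]\label{lem:hom}
If $z\ne\pm y_0$, then $H_q(F_k(z))=0$ for $q>d_k:=(k-1)(m-1)$.
\end{lemma}

\begin{proof}
The set $F_1(z)$ is discrete. Assume the claim for $k$. The space $E_k$ is contractible, so excision and \eqref{eq:triv} give
\[
\widetilde H_q(E_k\setminus F_k(z))\cong H_{q+1}(E_k,E_k\setminus F_k(z))\cong H_{q+1-m}(F_k(z)).
\]
The same holds for $-z$. Consequently,
\begin{equation}\label{eq:compl}
H_q(E_k\setminus F_k(\pm z))=0\qquad\text{for }q>d_{k+1}.
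\end{equation}
Reversing the last geodesic segment identifies
\[
F_{k+1}(z)=\{(w,v)\in E_k\times T_zS^m:\rho_k(w)=\Exp_z(v)\}.
\]
Exhaust this space by the open sets $V_j=\{|v|<j\pi\}$. It suffices to prove the vanishing for every $V_j$. For $V_1\cong E_k\setminus F_k(-z)$, it is \eqref{eq:compl}.

Put $z_j=(-1)^jz$, and fix $0<\theta<d(z,\{\pm y_0\})$. By \eqref{eq:triv}, the set $\{j\pi-\theta<|v|<j\pi+\theta\}$ is the product of a spherical shell and $F_k(z_j)$. So the inclusion of $V_j$ into $V_j'=\{|v|<j\pi+\theta\}$ is a homotopy equivalence.

The map $\Exp_z$ sends the shell $j\pi<|v|<(j+1)\pi$ homeomorphically onto $S^m\setminus\{\pm z\}$. Excising $\{|v|\le j\pi\}$ in the first line below, and $F_k(z_j)$ in the second, we obtain
\begin{align*}
H_q(V_{j+1},V_j')
&\cong H_q\bigl(\rho_k^{-1}(S^m\setminus\{\pm z\}),\ \rho_k^{-1}(B(z_j,\theta)\setminus\{z_j\})\bigr)\\
&\cong H_q\bigl(E_k\setminus F_k(-z_j),\ \rho_k^{-1}(B(z_j,\theta))\bigr).
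\end{align*}
By \eqref{eq:triv}, the exact sequence of the last pair places this group between $H_q(E_k\setminus F_k(-z_j))$ and $H_{q-1}(F_k(z_j))$. For $q>d_{k+1}$ the first vanishes by \eqref{eq:compl}. The second vanishes because $q-1>d_k+m-2\ge d_k$. Induction on $j$ finishes the proof.
\end{proof}

Now let $k(m-1)<p$ and $0<\eta<\pi/2$. Choose points $z_1,\dots,z_J$ such that every point of $S^m$ is within $\eta$ of one of them. A product of spheres embeds smoothly in Euclidean space with codimension one. So $I^p$ contains disjoint copies $A_1,\dots,A_J$ of $(S^{m-1})^k$.

By the Bott--Samelson theorem there are maps $A_j\to e^{-1}(z_j)$ that are non-zero on $H_{k(m-1)}$. Extend them to $\tilde f:I^p\to P$, and put $f=e\circ\tilde f$. This target does not depend on $y_0$.

Suppose that a map $\rho_k\circ g$, with some base point $y_0$, has error less than $\pi/2-\eta$. Choose $z_j$ within $\eta$ of the equator orthogonal to $y_0$. Then $B(z_j,\pi/2-\eta)\subset B_{z_j}$. The homotopy from $f$ to $\rho_k\circ g$ along minimal geodesics therefore keeps $A_j$ in $B_{z_j}$. By \eqref{eq:fibre}, Lemma~\ref{lem:carry} and \eqref{eq:triv},
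\[
H_{k(m-1)}(F_k(z_j))\ne0 .
\]
This contradicts Lemma~\ref{lem:hom}.

\subsubsection{The Upper Bound}

Let $P_K\subset(S^m)^K$ be the open set of chains with $K$ steps starting at $y_0$. Every $f:I^p\to S^m$ is null-homotopic, so it is the endpoint of a map $I^p\to P_K$ for some $K$. By downward induction, it suffices to prove the following.

\medskip
\noindent\textbf{Claim.} \emph{If $p\le K(m-1)$, then the endpoint of any map $c:I^p\to P_{K+1}$ is a uniform limit of endpoints of maps $I^p\to P_K$.}
\medskip

If $K=1$, then $p<m$, and a small perturbation of the endpoint misses $-y_0$. So assume $K\ge2$.

Let $Z\subset P_{K+1}$ be the set of chains $y_i=\Exp_{y_0}(s_iu)$ with
\[
|u|=1,\qquad s_0=0,\qquad 0<s_i-s_{i-1}<\pi,\qquad s_{K+1}\ge K\pi .
\]
It is closed in $P_{K+1}$, because one step can tend to $0$ only if the others tend to $\pi$. It is a submanifold with boundary of dimension $m+K$, and so of codimension $K(m-1)$. Its boundary consists of those chains in $Z$ that end at $\pm y_0$.

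The group $G$ preserves $P_{K+1}$ and $Z$. Indeed, it changes arc length along a great circle through $y_0$ by an increasing map $h$ with $h(0)=0$ and $h(s+\pi)=h(s)+\pi$.

\medskip
\textbf{Step 1 - A gap in length.} We show that if a chain outside $Z$ has endpoint $z$ and length $L$, then every geodesic from $y_0$ to $z$ of length $\ell\le L$ has $\ell<K\pi$.

Suppose instead that $K\pi\le\ell\le L<(K+1)\pi$. Then
\[
d\bigl(y_0,(-1)^{K+1}z\bigr)=(K+1)\pi-\ell .
\]
The points $(-1)^iy_i$ have consecutive distances $\pi-d(y_{i-1},y_i)>0$. These distances sum to $(K+1)\pi-L\le(K+1)\pi-\ell$. So the points lie in order along a minimal geodesic:
\[
(-1)^iy_i=\Exp_{y_0}(-t_iu),\qquad |u|=1,\qquad 0=t_0<t_1<\dots<t_{K+1}\le\pi .
\]
Taking $s_i=i\pi-t_i$ shows that the chain lies in $Z$, a contradiction.

\medskip
\textbf{Step 2 - Shortening a family that misses $Z$.} Suppose that $c$ misses $Z$. We apply Birkhoff's curve-shortening process.

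Bisect every step, so that all steps are less than $\pi/2$. Let $\mathcal B$ be the operation that replaces each interior point, in order, by the midpoint of its two neighbours. It is continuous and fixes the ends. It does not increase the length, the largest step, or the sum of squared steps. The last quantity strictly decreases unless every interior point is already the midpoint of its neighbours.

By compactness, the iterates of any one chain therefore have a subsequence converging to a geodesic with the same ends. By Step 1, this geodesic has length less than $K\pi$. So the increasing open sets
\[
\{x\in I^p:L(\mathcal B^jc(x))<K\pi\},\qquad j\ge1,
\]
cover $I^p$, and one of them equals $I^p$. Resampling gives a map $I^p\to P_K$ with the same endpoint as $c$.

\medskip
\textbf{Step 3 - Avoiding $Z$.} Perturb $c$ slightly so that it is smooth and transverse to $Z$ and $\partial Z$, on the cube and on all its faces. Arrange likewise that its endpoint $f$ is transverse to $\pm y_0$. If $p<K(m-1)$, then $c$ misses $Z$ and we are done.

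Let $p=K(m-1)$, so that $p\ge2$. Then $c^{-1}(Z)$ consists of finitely many interior points $b_j$. None of them lies in $N=f^{-1}(\{\pm y_0\})$, because $c$ misses $\partial Z$. The compact set $N$ is a finite union of manifolds of dimension at most $p-m\le p-2$. For a generic unit vector $a$, the lines $b_j+\R a$ are therefore distinct and miss $N$.

Take $\theta>0$ small, and consider the disjoint tubes
\[
\{x=b_j+sa+w\in I^p:\ w\perp a,\ |w|\le\theta\},
\]
which also miss $N$. On these tubes put
\[
\psi_t(x)=x-t\,(1-|w|/\theta)\max\{s+\theta,0\}\,a\qquad(0\le t\le1),
\]
and put $\psi_t(x)=x$ elsewhere. By convexity of the cube, each $\psi_t$ sends each tube into itself. The image of $\psi_1$ contains no $b_j$, so $c\circ\psi_1$ misses $Z$.

It remains to restore the endpoint. On the tubes, $f\circ\psi_t$ stays in a compact subset of $S^m\setminus\{\pm y_0\}$. Subdivide the time interval finely, and let $A(x)\in G$ be the ordered product of the matrices $A_{z,z'}$ for consecutive points $z,z'$ of the path $t\mapsto f(\psi_t(x))$. Put $A(x)=\mathrm{Id}$ outside the tubes.

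The map $A$ is continuous, since the path is constant when $|w|=\theta$. Also $A(x)f(x)=f(\psi_1(x))$. Thus the family
\[
x\longmapsto A(x)^{-1}\,c(\psi_1(x))
\]
misses $Z$ and has endpoint $f$. Step 2 now proves the claim, and with it Theorem~\ref{thm:sphere}.\qed

\subsection{Proof of Corollary~\ref{cor:quot}}

Every map from a cube lifts to $\widetilde\Y$, and any two lifts differ by a deck transformation. Sufficiently close maps have equally close lifts. Geodesic networks project and lift to geodesic networks with the same number of layers. Hence $k_\Y(p)=k_{\widetilde\Y}(p)$.

A geodesic in a product is a pair of geodesics, and layers with zero tangent vector can be added freely. This gives the product formula. Finally, the universal cover of $\R P^m$ is $S^m$, that of $SO(3)$ is a rescaled $S^3$, and $k_{\R^d}(p)=1$.\qed

\end{document}
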